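# The Limits of Structured Variational Approximations for a Model of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele and Zhu approximate an exponential random graph model (ERGM) with covariates, two-stars and triangles by a distribution with independent links. They ask whether a structured factorization would converge faster. For bounded link payoffs and any fixed nonzero externalities, we prove that the error in the scaled log-normalizing constant on $n$ nodes is at least of order $1/n$ for all factorizations into clusters of $o(n^2)$ links, all graphical models of treewidth $o(n^2)$, and all smooth decomposable sum-product circuits of size $e^{o(n)}$. When the mean-field maximizer is nondegenerate, independent links already attain this order. In that case we find the best constant, which is achieved by splitting the links into stars. If in addition there are no covariates, structure removes asymptotically at most half of the error. In that setting we also find how many independent-link models must be mixed to reach an error $o(1/n)$. The threshold for the logarithm of their number is $n$, $n^{3/2}$ or $n^2$, depending on the externalities.

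*Keywords: Networks, Variational Inference, Structured Mean-Field, Latent Space Models, Lower Bounds*

## 1. Introduction

This paper asks how much is gained by allowing dependent links in variational approximations of ERGMs. The likelihood of these models contains a sum over all networks, and Markov chain estimates of that sum can take exponential time (Bhamidi et al., 2011). A variational method replaces the model by the member of a simpler family that is closest in Kullback-Leibler divergence.

Mele and Zhu (2023) use the family of independent links. Building on Chatterjee and Diaconis (2013) and Chatterjee and Dembo (2016), they bound the error in the scaled log-normalizing constant by $O((\log n/n)^{1/5})$. The general results of Eldan (2018) and Augeri (2021) improve this to $O(n^{-1/2})$. Mele and Zhu close by asking whether another factorization, such as the structured mean-field of Xing et al. (2003), gives better approximations and faster convergence. The usual candidates are clusters, tractable graphical models (Saul and Jordan, 1996), mixtures (Jaakkola and Jordan, 1998) and sum-product circuits (Shih and Ermon, 2020).

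Our first result is a lower bound for all of these at once. For bounded link payoffs and nonzero externalities, the error is at least $c/n$ unless the clusters or the treewidth are of order $n^2$, or the mixture or circuit is exponentially large in $n$. The bound needs no uniqueness or mixing condition, so it also holds at phase transitions.

Our second result gives the exact limit when the mean-field maximizer is nondegenerate. Independent links then have error of order $1/n$, so structure improves only the constant. An asymptotically optimal factorization gives each link to one of its endpoints and makes links with different owners independent. Its clusters have fewer than $n$ links, and allowing $o(n^2)$ links gains nothing more at this order. Without covariates, at most half of the error is removed. If nondegeneracy also holds near the true parameter, the remaining error makes the approximate maximum likelihood estimator inconsistent.

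Our third result concerns latent variables, in the nondegenerate model without covariates. We locate the number of mixture components at which the error drops below order $1/n$. With triangles and a nonnegative effective two-star coefficient, its logarithm is of order $n^{3/2}$. An inner-product model whose dimension grows slightly faster than $\sqrt n$ attains this threshold.

The closest earlier works study particular approximations. Park and Newman (2004) computed the Gaussian correction to mean-field theory for the two-star model, and Mukherjee and Xu (2023) analyzed the attractive two-star model through one latent variable per node. Ding and Fang (2024) identified centered two-stars and triangles as the second-order terms of an ERGM. Our expansion of the unstructured error, which serves as a benchmark, has this form. Winstein (2026) studies transport distances to Erdős-Rényi graphs, and Eldan and Gross (2018) approximate ERGMs by mixtures of block models in a transport distance. Sheng et al. (2025) give upper bounds for a structured family with log-concave targets. Seshadhri et al. (2020) show that sparse graphs with many triangles have no low-rank representation. We know of no earlier lower bound, optimal factorization or mixture threshold for the families considered here.

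The proofs borrow several ideas. We treat the variational problem as a control problem, as in Boué and Dupuis (1998), and subtract an explicit drift, as in Barashkov and Gubinelli (2020). The factorizations correspond to the nested information structures of Ho and Chu (1972). The result on mixtures uses the signed triangles of Bubeck et al. (2016), and the information percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

Section 2 defines the model and the families. Section 3 states the results, Section 4 turns to estimation, and Section 5 concludes. The proofs are in the Appendix.

## 2. The model and its variational approximations

### 2.1. Exponential random graphs

Let $E$ be the set of unordered pairs of $n$ nodes, which we call links, and let $E_i$ be the set of links at node $i$. A vector $x\in\mathbb R^E$ has Euclidean norm $|x|$. We also view it as a symmetric matrix with zero diagonal and operator norm $\|x\|$. Put
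$$U_2(x)=\frac1n\sum_{\text{two-stars }\{a,b\}}x_ax_b,\qquad U_3(x)=\frac1n\sum_{\text{triangles }\{a,b,e\}}x_ax_bx_e .$$
Given link payoffs $\alpha\in\mathbb R^E$ and externalities $\beta,\gamma$, the potential of Mele and Zhu equals, on networks $g\in\{0,1\}^E$,
$$Q_n(g)=\sum_e(2\alpha_e+\beta/n)g_e+\beta U_2(g)+4\gamma U_3(g).$$
The model is $\pi_n(g)=\exp(Q_n(g)-n^2\psi_n)$, where $\psi_n$ is the scaled log-normalizing constant.

For a distribution $q$ with entropy $\mathcal H(q)$, let $\Phi(q)=\mathbb E_qQ_n+\mathcal H(q)$. A family $\mathcal Q$ gives the approximation $\psi_n^{\mathcal Q}=n^{-2}\sup_{q\in\mathcal Q}\Phi(q)$, with error
$$\psi_n-\psi_n^{\mathcal Q}=n^{-2}\inf_{q\in\mathcal Q}KL(q|\pi_n).$$
Independent links give $\psi_n^{MF}=n^{-2}\max_{[0,1]^E}F$, where $F(y)=Q_n(y)+\sum_eH(y_e)$ and $H$ is the binary entropy.

**Remark 2.1.** The objective displayed by Mele and Zhu has $y_e^2$ in place of $\mathbb Eg_e^2=y_e$. This shifts the value by $O(1/n)$, which matters here, so we keep the Kullback-Leibler definition. Their Theorem 3.1 also states a lower bound $C_3/n$, but the inequality used to prove it gives $-C_3/n$.

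### 2.2. Structured families

Call $q$ *$\epsilon$-separable* if $E$ has a partition $S,B_1,\dots,B_r$ into sets of at most $\epsilon n^2$ links such that $g_{B_1},\dots,g_{B_r}$ are independent given $g_S$. Let $\mathcal S(\epsilon)$ consist of all mixtures of at most $e^{\epsilon n}$ such distributions, each with its own partition. Cluster factorizations are the case of one component and $S=\emptyset$.

By a *sum-product circuit* we mean a smooth and decomposable one. This is a directed acyclic graph whose leaves are nonnegative functions of one link. Every other node is either a nonnegative combination of children defined on the same set of links, or a product of two children defined on disjoint sets.

**LEMMA 2.1.** *Let $\epsilon\ge1/n$. Then $\mathcal S(\epsilon)$ contains every distribution that factorizes over a graph on $E$ of treewidth at most $\epsilon^2n^2$. It also contains every distribution computed by a sum-product circuit with at most $e^{\epsilon^2n/2}$ nodes.*

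### 2.3. Nondegenerate mean-field solutions

The exact formulas require the following condition. Theorem 3.1 does not.

**ASSUMPTION 2.1.** *We have $|\alpha_e|,|\beta|,|\gamma|\le A$, and there are $\lambda>0$ and $\mu\in[0,1]^E$ with $F(y)\le F(\mu)-\lambda|y-\mu|^2$ for all $y\in[0,1]^E$.*

Call the model *regular homogeneous* if $\alpha_e\equiv\alpha$, the parameters are fixed, and Assumption 2.1 holds with one $\lambda$ for all large $n$. For constant payoffs define $\phi(y)=2\alpha y+\beta y^2+\frac43\gamma y^3+H(y)$.

**LEMMA 2.2.** *For bounded payoffs and fixed $\beta,\gamma$, Assumption 2.1 holds with one $\lambda$ for all large $n$ in each of these cases:*

1. *$\max(|\beta|,|\beta+4\gamma|)<2$;*
2. *$\gamma=0$ and $\beta\le0$;*
3. *$\alpha_e\equiv\alpha$ is fixed, $\beta,\gamma\ge0$, and $\phi$ has a unique maximizer, at which $\phi''<0$.*

*In every regular homogeneous model, $\phi$ has a unique maximizer $p$, and $\mu_e\equiv p_n=p+O(n^{-1/2})$. With $v=p(1-p)$, the effective two-star coefficient $\theta=v(\beta+4\gamma p)$ satisfies $\theta<1/2$.*

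## 3. Theoretical results

### 3.1. A lower bound at all parameter values

**THEOREM 3.1.** *Fix $A$ and $(\beta,\gamma)\neq(0,0)$. There are $\epsilon,c>0$ such that, for all large $n$ and all payoffs with $|\alpha_e|\le A$,*
$$\psi_n-\psi_n^{\mathcal S(\epsilon)}\ge c/n .$$

The partitions may be chosen with full knowledge of the parameters. Since one cluster of $\binom n2$ links is exact, the restrictions on cluster size and treewidth have the best possible order.

### 3.2. The optimal factorization

Under Assumption 2.1 let $v_e=\mu_e(1-\mu_e)$ and $V=\operatorname{diag}(v_e)$. Let $J$ be the Hessian of $Q_n$ at $\mu$. Thus $J_{ij,ik}=(\beta+4\gamma\mu_{jk})/n$ for distinct $i,j,k$, and all other entries vanish. Writing $[B]$ for a principal submatrix, define
$$G(B)=-\tfrac12\log\det\big((\mathrm{Id}-V^{1/2}JV^{1/2})[B]\big),\qquad \Xi_n=\frac{8\gamma^2}{n^2}\sum_{\text{triangles }\{a,b,e\}}v_av_bv_e .$$
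A *star partition* is a partition $O=(O_1,\dots,O_n)$ of $E$ with $O_i\subset E_i$. Empty parts are allowed.

**THEOREM 3.2.** *Under Assumption 2.1, for $1/n\le\epsilon\le1$,*
$$n^2(\psi_n-\psi_n^{MF})=\sum_iG(E_i)+\Xi_n+O(n^{2/3}),\tag{3.1}$$
$$n^2(\psi_n^{\mathcal S(\epsilon)}-\psi_n^{MF})=\max_{\text{star partitions}}\ \sum_iG(O_i)+O(\epsilon^{1/3}n).\tag{3.2}$$
*The maximum in (3.2) is achieved, up to $O(n^{2/3})$, by a distribution under which the stars of an optimal partition are independent. The constants depend only on $A$ and $\lambda$.*

So these families recover none of the triangle term $\Xi_n$ as $\epsilon\to0$. They recover only part of the two-star term, because a link interacts at both endpoints but belongs to one star. Without covariates the optimum is explicit. Let
$$\chi(t)=-\tfrac12\big(t+\log(1-t)\big),\qquad t<1 .$$

**COROLLARY 3.1.** *In a regular homogeneous model, if $1/n\le\epsilon_n\to0$, then*
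$$n(\psi_n-\psi_n^{MF})\to\chi(\theta)+\tfrac43\gamma^2v^3,$$
$$n(\psi_n-\psi_n^{\mathcal S(\epsilon_n)})\to\Lambda:=\chi(\theta)-\int_0^1\chi(\theta x)\,dx+\tfrac43\gamma^2v^3 .$$
*The partition $O_i=\{ij:j>i\}$ is asymptotically optimal. The second limit is at least one half of the first, and at least two thirds of it if $\theta\ge0$.*

Both fractions are sharp. With $\gamma=0$ and $\alpha=-\beta/2$, they are approached as $\beta\to-\infty$ and $\beta\downarrow0$, respectively.

### 3.3. Approximations with latent variables

Let $\mathcal M(s)$ consist of all mixtures of at most $e^s$ distributions with independent links. It includes every model in which links are independent given $d$ latent bits per node, provided $nd\log2\le s$.

**THEOREM 3.3.** *Consider a regular homogeneous model with $(\beta,\gamma)\ne(0,0)$, and put*
$$r_n=\begin{cases}n&\text{if }\gamma=0\text{ and }\theta>0,\\ n^{3/2}&\text{if }\gamma\ne0\text{ and }\theta\ge0,\\ n^2&\text{if }\theta<0.\end{cases}$$

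*(a) There are $\epsilon,c>0$ with $\psi_n-\psi_n^{\mathcal M(\epsilon r_n)}\ge c/n$ for all large $n$.*

*(b) If $s_n/r_n\to\infty$, then $\psi_n-\psi_n^{\mathcal M(s_n)}=o(1/n)$.*

A taste for popular friends can therefore be imitated by one latent number per node. Triangles need at least of order $\sqrt n$ bits per node. A negative effective two-star coefficient needs as many bits, up to a constant, as the network itself.

## 4. Consequences for estimation

Following Mele and Zhu, we may estimate $\vartheta=(\alpha,\beta,\gamma)$ by maximizing $\ell_n^{\mathcal Q}(\vartheta)=n^{-2}Q_n(g)-\psi_n^{\mathcal Q}$. An error of order $1/n$ is large enough to misplace the maximum, even for the best structured approximation.

**PROPOSITION 4.1.** *Let $g$ be drawn from the homogeneous model at $\vartheta_0$, with $(\beta_0,\gamma_0)\ne(0,0)$. Suppose that Assumption 2.1 holds with one $\lambda$ throughout a ball $\mathcal N$ centered at $\vartheta_0$, for all large $n$. Let $1/n\le\epsilon_n\to0$. Then there is a neighborhood of $\vartheta_0$ that, with probability tending to one, contains no maximizer of $\ell_n^{\mathcal S(\epsilon_n)}$ over $\mathcal N$.*

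The proposition covers attractive two-star models, for which consistent estimators exist (Mukherjee and Xu, 2023).

## 5. Conclusions and future work

Under nondegeneracy, the standard structured families improve the constant in the mean-field error and leave its order unchanged, and stars give all of the available improvement. The obstruction is specific to these families. Given $\mu$, the proof of Proposition A.1 constructs a distribution in which each link depends on all earlier ones. It can be sampled and evaluated in polynomial time, and its error is $O(n^{-4/3})$.

We have not determined the optimal constant when Assumption 2.1 fails, or the mixture thresholds with covariates. The error of the best mixture when $s_n/r_n$ tends to a positive constant is also open.

# APPENDIX

Throughout, $n$ is large and $c,C$ are positive constants. In Sections A.1 and A.2 they depend only on $A$ and $\lambda$.

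### A.1. The variational problem for a partial order

Suppose that Assumption 2.1 holds. The maximizer is interior and satisfies $\operatorname{logit}\mu_e=\partial_eQ_n(\mu)$. Hence $\eta\le\mu_e\le1-\eta$ for some $\eta(A)>0$. Let $\nu$ be the product measure with mean $\mu$, and let $kl$ denote the Bernoulli divergence. Put
$$T(x)=4\gamma U_3(x)=\frac{2\gamma}{3n}\operatorname{tr}x^3,\quad R(x)=\tfrac12x^\top Jx+T(x),\quad I(x)=\sum_ekl(\mu_e+x_e|\mu_e).$$
The first-order condition gives
$$F(\mu+x)-F(\mu)=R(x)-I(x),\qquad\Phi(q)-F(\mu)=\mathbb E_qR(g-\mu)-KL(q|\nu).\tag{A.1}$$
The matrix $M=V^{-1}-J=-\nabla^2F(\mu)$ has spectrum in $[2\lambda,C]$. We often use the bounds $|\operatorname{tr}(xyz)|\le2\|x\||y||z|$ and $\|x\|\le\sqrt2|x|$.

For $a\in E_i$ and $D\subset E_i\setminus\{a\}$, let
$$\Gamma(a,D)=v_aJ[a,D]\,M[D]^{-1}J[D,a]=v_a\max_{\operatorname{supp}x\subset D}\big(2(Jx)_a-x^\top Mx\big).$$
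The Schur complement formula and the spectral bounds give
$$G(D\cup\{a\})-G(D)=-\tfrac12\log(1-\Gamma(a,D)),\qquad c|J[D,a]|^2\le\Gamma(a,D)\le\frac{C|D|}{n^2}.\tag{A.2}$$
Since $\Gamma$ increases with $D$, the function $G$ is nonnegative, increasing and superadditive on subsets of $E_i$.

Let $\prec$ be a strict partial order on $E$. Let $\mathcal Q(\prec)$ consist of the distributions $q(g)=\prod_eq_e(g_e\mid g_a,\ a\prec e)$. Put $D_{i,a}=\{e\in E_i:a\prec e\}$ and
$$\mathcal V(\prec)=\frac12\sum_a\sum_{i\in a}\Gamma(a,D_{i,a})+\frac{8\gamma^2}{n^2}\sum_{\substack{\text{triangles }\{a,b,e\}\\ a,b\prec e}}v_av_bv_e .$$
The last sum counts once each triangle that has a greatest link.

**PROPOSITION A.1.** *Uniformly over partial orders, $\sup_{q\in\mathcal Q(\prec)}\Phi(q)=F(\mu)+\mathcal V(\prec)+O(n^{2/3})$.*

*Proof.* **Step 1: drift and noise.** Fix $q\in\mathcal Q(\prec)$. Call a random vector $Y$ *adapted* if each $Y_e$ is a function of $(g_a)_{a\prec e}$. Write $g-\mu=\Delta+\xi$, where $\mu_e+\Delta_e=q_e(1\mid g_a,\ a\prec e)$. Then $\Delta$ is adapted, and the chain rule gives $KL(q|\nu)=\mathbb EI(\Delta)$.

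Along any linear extension of $\prec$, the $\xi_e$ are martingale differences bounded by 1. Their conditional variances are within $|\Delta_e|$ of $v_e$. We use four consequences.

(i) A product of distinct $\xi_e$ has mean zero.

(ii) For $r\ge2$, a multilinear form of degree one or two in $\xi$ has $L^r$ norm at most $C_r$ times the Euclidean norm of its coefficients. This follows from Burkholder's inequality, applied once or twice.

(iii) $\mathbb P(\|\xi\|>t)\le2\cdot9^ne^{-t^2/16}$, by Azuma's inequality and a $1/4$-net of the sphere.

(iv) If $Y$ is adapted, then $\mathbb EY_e\xi_a=0$ unless $a\prec e$. For $a\neq b$, also $\mathbb EY_e\xi_a\xi_b=0$ unless $a,b\prec e$.

For (iv), take a maximal element among those of $a,b$ that do not precede $e$. By transitivity, some linear extension places it after all the links on which the other factors depend.

Define the adapted vector $h=L+\tau$ by
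$$L_e=\sum_{a\prec e}J_{ea}\xi_a,\qquad\tau_e=\frac{4\gamma}n\sum_{\substack{\text{triangles }\{a,b,e\}\\ a,b\prec e}}\xi_a\xi_b .$$
We have the expansion
$$R(\Delta+\xi)=R(\Delta)+R(\xi)+\langle\Delta,J\xi+\nabla T(\xi)\rangle+\frac{2\gamma}n\operatorname{tr}(\xi\Delta^2).$$
Applying (i), (iv), and (iii) with $t=n^{2/3}$, we obtain
$$\Phi(q)-F(\mu)=\mathbb E\big[\langle\Delta,h\rangle+R(\Delta)-I(\Delta)\big]+O(1+n^{-1/3}\mathbb E|\Delta|^2).\tag{A.3}$$

**Step 2: a nearly optimal drift.** For $i\in a$ and $D=D_{i,a}$, let $c^{i,a}=M[D]^{-1}J[D,a]$, extended by zero. Then $|c^{i,a}|\le Cn^{-1/2}$, so its $\ell^1$ norm is at most $C$. The equation $c^{i,a}_e=v_e(J_{ea}+(Jc^{i,a})_e)$, valid for $e\in D$, shows that its entries are $O(1/n)$. Put
$$c^a=\sum_{i\in a}c^{i,a},\qquad u=\sum_ac^a\xi_a+V\tau .$$
The vector $u$ is adapted, and $|u_e|\le C$. By (ii), $\|u_e\|_{L^r}\le C_rn^{-1/2}$. Hence $\mathbb E|u|^2\le Cn$, and the event $\mathcal E=\{\max_e|u_e|\le n^{-1/3}\}$ fails with probability $O(n^{-2})$.

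We claim that every adapted $Y$ satisfies
$$|\mathbb E\langle Y,h-Mu\rangle|\le C(\mathbb E|Y|^2)^{1/2}.\tag{A.4}$$
By (iv), we may replace $(h-Mu)_e$ by
$$\sum_{a\prec e}\big(J_{ea}-(Mc^a)_e\big)\xi_a+(JV\tau)_e .$$
Let $a\prec e$ and $i\in a$. If $e\in E_i$, then $(Mc^{i,a})_e=J_{ea}$. Otherwise $e$ is adjacent to just two links of $E_i$, so $(Mc^{i,a})_e=O(n^{-2})$. The link $e$ contains at most one endpoint of $a$, and $J_{ea}=0$ if it contains none. Thus every coefficient in the first sum is $O(n^{-2})$.

The form $(JV\tau)_e$ also has $O(n^2)$ coefficients of size $O(n^{-2})$, because two links determine their triangle. By (ii), the replacement has second moment $O(n^{-2})$ for each $e$. Cauchy-Schwarz proves (A.4).

**Step 3: its value.** Expand $\mathbb E\langle u,h\rangle$ in monomials. Two triangles through $e$ have no other link in common. So by (i), the only terms that survive are of the forms
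$$\mathbb E\xi_a^2=v_a+O(\mathbb E|\Delta_a|),\qquad\mathbb E\xi_a\xi_b^2=O(\mathbb E|\Delta_b|),$$
$$\mathbb E\xi_a^2\xi_b^2=v_av_b+O(\mathbb E|\Delta_a|+\mathbb E|\Delta_b|).$$
The main terms add up to $2\mathcal V(\prec)$. Each link occurs in $O(n)$ surviving terms, with coefficients $O(n^{-2})$. Since $n^{-1}\sum_a|\Delta_a|\le|\Delta|$,
$$\tfrac12\mathbb E\langle u,h\rangle=\mathcal V(\prec)+O\big((\mathbb E|\Delta|^2)^{1/2}\big).\tag{A.5}$$

**Step 4: completing the square.** Let $X=\Delta-u$ and $W=n+\mathbb E|X|^2$, so that $\mathbb E|\Delta|^2\le CW$. Define
$$\Psi(x)=R(x)-I(x)+\tfrac12x^\top Mx=T(x)-\sum_e\rho_e(x_e),$$
where $\rho_e(t)=kl(\mu_e+t|\mu_e)-t^2/(2v_e)$. We have the identity
$$\langle\Delta,h\rangle-\tfrac12\Delta^\top M\Delta=\tfrac12\langle u,h\rangle+\langle X+\tfrac12u,\,h-Mu\rangle-\tfrac12X^\top MX .$$
Together with (A.3)–(A.5), it gives
$$\Phi(q)-F(\mu)=\mathcal V(\prec)+\mathbb E\big[\Psi(\Delta)-\tfrac12X^\top MX\big]+O(n^{-1/3}W).\tag{A.6}$$
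The bracket is always $O(n^2)$, so the complement of $\mathcal E$ contributes $O(1)$.

**Step 5: upper bound.** Work on $\mathcal E$. Set $\tilde X_e=X_e$ if $|\Delta_e|\le\eta/2$, and $\tilde X_e=\Delta_e$ otherwise. Then $\mu+\tilde X\in[0,1]^E$. In the second case $|X_e|\ge\eta/4$, so $|\tilde X-X|\le Cn^{-1/3}|X|$.

Also $|\Delta_e-\tilde X_e|\le n^{-1/3}$, and hence $|\Delta-\tilde X|\le n^{2/3}$. Where $\Delta_e$ and $\tilde X_e$ differ, both lie in $[-3\eta/4,3\eta/4]$, on which $|\rho_e'(t)|\le Ct^2$. With the trace bound for $T$, this yields
$$\Psi(\Delta)\le\Psi(\tilde X)+Cn^{-1/3}(|u|^2+|X|^2).$$
By Assumption 2.1 and (A.1),
$$\Psi(\tilde X)\le\tfrac12\tilde X^\top M\tilde X-\lambda|\tilde X|^2\le\tfrac12X^\top MX-(\lambda-Cn^{-1/3})|X|^2 .$$
Thus the right side of (A.6) is at most $\mathcal V(\prec)-(\lambda-Cn^{-1/3})\mathbb E|X|^2+Cn^{2/3}$, which proves the upper bound.

**Step 6: lower bound.** Define $q$ recursively by $\Delta_e=u_e\mathbf 1\{|u_e|\le\eta/2\}$. This is possible because $u_e$ involves only the $\xi_a$ with $a\prec e$. On $\mathcal E$ we have $X=0$ and $|\Psi(\Delta)|\le Cn^{-1/3}|u|^2$. Hence $W=O(n)$, and (A.6) equals $\mathcal V(\prec)+O(n^{2/3})$. ∎

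### A.2. Proof of Theorem 3.2

By (A.2), $\frac12\Gamma(a,D)=G(D\cup\{a\})-G(D)+O(n^{-2})$, so the first sum in $\mathcal V$ telescopes along chains. For a total order, $\mathcal Q(\prec)$ contains every distribution, and Proposition A.1 gives (3.1).

Next, order each part of a star partition totally, leaving different parts incomparable. Then $\mathcal V=\sum_iG(O_i)+O(1)$. This gives the lower bound in (3.2) and the claim about independent stars.

For the upper bound, mixing $e^{\epsilon n}$ distributions raises $\Phi$ by at most $\epsilon n$ above the best component. So let $q$ be $\epsilon$-separable. Order $S$ and each block totally, place $S$ before all blocks, and leave different blocks incomparable. Then $q\in\mathcal Q(\prec)$.

The links $a\in S$ contribute $O(\epsilon n)$ to the first sum in $\mathcal V$. A triangle with a greatest link either meets $S$ or lies in one block. A set of $k$ links contains at most $k^{3/2}$ triangles, so there are $O(\sqrt\epsilon\,n^3)$ such triangles. Therefore
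$$\mathcal V(\prec)\le\sum_B\sum_iG(B\cap E_i)+C\sqrt\epsilon\,n .$$

Let $\delta=\epsilon^{1/3}$, and call node $i$ *heavy* for block $B$ if $|B\cap E_i|\ge\delta n$. By (A.2), $G(B\cap E_i)\le C|B\cap E_i|^2/n^2$. So the pairs $(i,B)$ that are not heavy contribute at most $C\delta n$.

A block $B$ has at most $2|B|/(\delta n)$ heavy nodes. The number of links with both endpoints heavy for their own block is therefore at most
$$\sum_B\frac{2|B|^2}{\delta^2n^2}\le\frac{\epsilon n^2}{\delta^2}=\delta n^2 .$$
Deleting these links lowers the sum by at most $C\delta n$, again by (A.2).

After the deletion, the sets $B\cap E_i$ with $i$ heavy for $B$ are pairwise disjoint. Put each of them in the corresponding $O_i$, and give every other link to either endpoint. By superadditivity, the remaining sum is at most $\sum_iG(O_i)$. Since $n^{2/3}\le\epsilon^{1/3}n$, this proves (3.2). ∎

### A.3. Proof of Theorem 3.1

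We condition on most of the network, which weakens the externalities in the rest. Let $m=\lfloor n/\max(1,|\beta|,|\beta+4\gamma|)\rfloor$. Condition on all links that do not lie within the first $m$ nodes.

A two-star or triangle that uses any other node contains at most one free link. So the conditional law under $\pi_n$ is the same model on $m$ nodes, with uniformly bounded payoffs and $(\beta',\gamma')=\frac mn(\beta,\gamma)$. The Hessian of its potential has norm at most 2 on the cube, while $H''\le-4$. It thus satisfies Assumption 2.1 with $\lambda=1$, whatever the conditioning.

Conditioning on individual links preserves the conditional independence of blocks, and it does not increase the number of mixture components. So if $q\in\mathcal S(\epsilon)$, its conditional law belongs to $\mathcal S(\epsilon')$ on $m$ nodes, where $\epsilon'=\epsilon n^2/m^2$. By Theorem 3.2, the divergence between the two conditional laws is at least
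$$\Xi_m+\min_O\sum_i\big[G(E_i)-G(O_i)\big]-C\epsilon^{1/3}m .\tag{A.7}$$
The first two terms are nonnegative. If $\gamma\ne0$, then $\Xi_m\ge cm$.

If $\gamma=0$, build $E_i$ from $O_i$ one link at a time. By (A.2), $G(E_i)-G(O_i)$ is at least $c/m^2$ times the number of two-stars centered at $i$ that are not contained in $O_i$. Of the three two-stars on a triple of nodes, at most one is contained in a part, since any two share a link. So the second term of (A.7) is at least $2c\binom m3/m^2$.

For small $\epsilon$, (A.7) is thus at least $cn$ for every conditioning. The chain rule gives $KL(q|\pi_n)\ge cn$. ∎

### A.4. Proof of Corollary 3.1

Let $\theta_n=p_n(1-p_n)(\beta+4\gamma p_n)$. On $k$ links of one star, $V^{1/2}JV^{1/2}$ has the eigenvalue $\theta_n(k-1)/n$ once, and the eigenvalue $-\theta_n/n$ with multiplicity $k-1$. Hence
$$G(B)=\chi(\theta_n|B|/n)+O(1/n),\qquad B\subset E_i.\tag{A.8}$$
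Also $\Xi_n/n\to\frac43\gamma^2v^3$.

Any $k$ parts of a star partition together contain at least $\binom k2$ links. So the sizes of the parts are majorized by $(0,1,\dots,n-1)$, as in Landau (1953). Since $\chi$ is convex, these sizes maximize $\sum_i\chi(\theta_n|O_i|/n)$. Theorem 3.2 now gives both limits.

Finally, let $x\in[0,1]$. Convexity gives $\chi(\theta x)\le x\chi(\theta)$. If $\theta\ge0$, the power series of $\chi$ gives $\chi(\theta x)\le x^2\chi(\theta)$. Integrating over $x$ proves the last claim. ∎

### A.5. Proof of Theorem 3.3(a)

Write $x=g-\mu$, so that $\pi_n\propto e^{R(x)}\nu$. We first record three facts about any regular homogeneous model.

On $[-1,1]^E$ we have $|U_2(x)|,|U_3(x)|\le C|x|^2$. Adding $t_2U_2(x)+t_3U_3(x)$ to the potential, with $t_2,t_3$ small, therefore gives a homogeneous model that satisfies Assumption 2.1 with the same $\mu$ and with $\lambda/2$. By (3.1) and (A.8), uniformly for small $t_2,t_3$,
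$$\frac1n\log\mathbb E_{\pi_n}e^{t_2U_2(x)+t_3U_3(x)}\to\chi(\theta+vt_2)-\chi(\theta)+\frac{v^3}{12}\big[(4\gamma+t_3)^2-(4\gamma)^2\big].\tag{A.9}$$
Next, Chernoff's bound shows that under $\pi_n$
$$\frac{U_2(x)}n\to\bar u_2:=\frac{v\theta}{2(1-\theta)},\qquad\frac{U_3(x)}n\to\bar u_3:=\frac23\gamma v^3,\tag{A.10}$$
and any fixed deviation has probability at most $e^{-cn}$. Finally, (A.9) and $\mathbb E_\nu e^R\ge1$ give $\mathbb E_\nu(\pi_n/\nu)^{1+t}\le\mathbb E_{\pi_n}e^{tR}\le e^{Cn}$ for some $t>0$. By Hölder's inequality, there is $C_0\ge1$ such that
$$\nu(\mathcal A)\le e^{-C_0n}\quad\text{implies}\quad\pi_n(\mathcal A)\le e^{-n}.\tag{A.11}$$

The case $r_n=n$ follows from Theorem 3.1. In the other cases let $k=2$ if $\theta<0$, and $k=3$ otherwise, so that $\bar u_k\ne0$.

Let $q\in\mathcal M(s)$ with $s=\epsilon r_n$, and write the means of its components as $\mu+y$. Call a component *far* if $|y|^2>2(s+C_0n)$. Let $\mathcal A_y=\{\langle x,y\rangle\ge|y|^2/2\}$. By Hoeffding's inequality, $\nu(\mathcal A_y)\le e^{-|y|^2/2}$, while the component itself gives $\mathcal A_y$ probability at least $1-e^{-|y|^2/2}$.

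Fact (iii) of Section A.1 applies to every centered product measure. Choose $C_1$ so that its bound at $t=C_1\sqrt n$ is at most $e^{-C_0n}$, and put
$$\mathcal B=\bigcup_{y\text{ far}}\mathcal A_y\ \cup\ \{\|x\|>C_1\sqrt n\}\ \cup\ \{|U_k(x)/n-\bar u_k|>|\bar u_k|/2\}.$$
By a union bound, (A.10) and (A.11), we have $\pi_n(\mathcal B)\le e^{-cn}$.

We show that every component gives $\mathcal B$ probability at least $1/2$. This is clear for far components, and it follows from (iii) when $\|y\|>2C_1\sqrt n$.

For any other component, expand $U_k(x)$ in the independent centered variables $x_e-y_e$. The constant term is $U_k(y)$. The linear coefficients have squared norm $O(1+\|y\|^2)$, and there are $O(n^3)$ further coefficients of size at most $1/n$. So the variance of $U_k(x)$ is $O(n)$. Moreover,
$$U_2(y)=\frac1{2n}\sum_i\Big(\sum_jy_{ij}\Big)^2-\frac{|y|^2}n\ge-\frac{2(s+C_0n)}n,$$
$$|U_3(y)|\le\frac{\|y\||y|^2}{3n}\le\frac{C(s+n)}{\sqrt n}.$$
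For small $\epsilon$ we get $U_2(y)\ge-|\bar u_2|n/4$ when $k=2$, and $|U_3(y)|\le|\bar u_3|n/4$ when $k=3$. Since $\bar u_2<0$ in the first case, Chebyshev's inequality proves the claim in both.

Thus $q(\mathcal B)\ge1/2$, and $KL(q|\pi_n)\ge\frac12\log(1/\pi_n(\mathcal B))-\log2\ge cn$. ∎

### A.6. Proof of Theorem 3.3(b)

If $\theta<0$, use $\pi_n$ itself, which is a mixture of $2^{\binom n2}$ point masses. Suppose that $\theta\ge0$.

**Construction.** Let $d=\min(n,\lfloor s_n/(2n)\rfloor)$ and $t=\theta/(1-\theta)$. Define the real number $b$ by $b^3d=4\gamma v^3/n$. The hypothesis on $s_n$ gives
$$d\to\infty,\qquad nb^2\to0,\qquad b^2d=O(n^{-1/3}).$$
Draw independent uniform vectors $w_i,z_i\in\{\pm1\}^d$ for each node, and set
$$y_i=\sqrt{\frac{tv}{nd}}\sum_lw_{il},\qquad m_{ij}=y_i+y_j+b\langle z_i,z_j\rangle .$$
Let $\bar m_{ij}$ be $m_{ij}$ clipped to $[-\delta,\delta]$, where $\delta=n^{-1/10}$. Given $(w,z)$, draw links independently with probabilities $p_n+\bar m_{ij}$. The resulting law $q$ belongs to $\mathcal M(s_n)$.

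By Hoeffding's inequality, a link is clipped with probability at most $2\exp(-cn^{2/15})$. So clipping changes the moments below by less than any power of $1/n$.

**Potential.** For distinct $i,j,k$, we have $\mathbb Em_{ij}m_{ik}=tv/n$ and $\mathbb Em_{ij}m_{jk}m_{ki}=b^3d$. Hence
$$\mathbb E_qR(g-\mu)=n\big[\tfrac12\theta t+\tfrac83\gamma^2v^3+o(1)\big].\tag{A.12}$$

**Divergence.** Order the links totally, and let $\Delta_e=\mathbb E[\bar m_e\mid w,g_{<e}]$, so that $|\Delta_e|\le\delta$. Writing $\mathcal I$ for mutual information, the chain rule gives
$$KL(q|\nu)=\frac{1+o(1)}{2v}\sum_e\mathbb E\Delta_e^2-\mathcal I(w;g).\tag{A.13}$$
For $e=ij$, let $\zeta_e=\mathbb E[z_{i1}z_{j1}\mid w,g_{<e}]$. The $d$ coordinates are symmetric and $\mathbb E[\zeta_e\mid w]=0$. So, up to the clipping error,
$$\mathbb E\Delta_e^2=2tv/n+b^2d^2\,\mathbb E\zeta_e^2 .$$

We bound $\mathbb E\zeta_e^2$ by the information percolation argument, which we include for completeness. By Jensen's inequality, we may also condition on all coordinates of $z$ except the first. Each earlier link $kl$ is then a Bernoulli observation of $\sigma=z_{k1}z_{l1}$. Its mean lies within $\delta$ of $p_n$ and is affine in $\sigma$, with slope at most $|b|$ in absolute value.

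Put $\omega=b^2/(p_n(1-p_n)-\delta)$. Replace these observations, one at a time, by observations that reveal $\sigma$ with probability $\omega$ and otherwise reveal nothing. To compare the two, condition on all the other observations. Let $\varsigma\le1$ be the conditional variance of $\sigma$, and write $\mathbb E[z_{i1}z_{j1}\mid\sigma]=a_0+a_1\sigma$. Observing $g_{kl}$ raises the second moment of the posterior mean of $z_{i1}z_{j1}$ by
$$a_1^2\,\frac{\operatorname{Cov}(\sigma,g_{kl})^2}{\operatorname{Var}g_{kl}}\le a_1^2\,\omega\varsigma^2 .$$
The replacement raises it by $a_1^2\omega\varsigma$, which is at least as much.

After all replacements, the second moment is the probability that revealed links connect $i$ to $j$. Let $k_e$ be the number of triangles whose last link is $e$. Counting paths, and using $n\omega\to0$,
$$\mathbb E\zeta_e^2\le k_e\omega^2+\sum_{l\ge3}n^{l-1}\omega^l=\omega^2(k_e+o(n)).$$
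Since $\sum_ek_e=\binom n3$, we obtain
$$\frac1{2v}\sum_e\mathbb E\Delta_e^2\le n\big[\tfrac12t+\tfrac43\gamma^2v^3+o(1)\big].\tag{A.14}$$

It remains to bound $\mathcal I(w;g)$ from below. Let $N_i=n^{-1/2}\sum_{j\ne i}(g_{ij}-p_n)$. The $w_i$ are independent, so $\mathcal I(w;g)\ge\sum_i\mathcal I(\sqrt n\,y_i;N_i)$.

The sum $n^{-1/2}\sum_{j\neq i}(y_j+b\langle z_i,z_j\rangle)$ has variance $O(1/n+b^2d)=o(1)$. Given $(w,z)$, the sum $n^{-1/2}\sum_{j\ne i}(g_{ij}-p_n-\bar m_{ij})$ is asymptotically normal with mean zero and variance $v$, uniformly in $(w,z)$. So $(\sqrt n\,y_i,N_i)$ converges in law to $(Y,Y+Z)$, where $Y,Z$ are independent centered normal variables with variances $tv$ and $v$. Mutual information is lower semicontinuous under weak convergence, and thus
$$\mathcal I(w;g)\ge n\big[\tfrac12\log(1+t)-o(1)\big].\tag{A.15}$$

Combining (A.1) with (A.12)–(A.15),
$$\frac{\Phi(q)-F(\mu)}n\ge\tfrac12\big(\theta t-t+\log(1+t)\big)+\tfrac43\gamma^2v^3-o(1)=\chi(\theta)+\tfrac43\gamma^2v^3-o(1).$$
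By Corollary 3.1, $KL(q|\pi_n)=o(n)$. ∎

### A.7. Proof of Proposition 4.1

Let $\ell_n=n^{-2}\log\pi_n(g)$. The convergence in Corollary 3.1 is uniform on $\mathcal N$, so
$$n\ell_n^{\mathcal S(\epsilon_n)}(\vartheta)=n\ell_n(\vartheta)+\Lambda(\vartheta)+o(1),$$
with $\Lambda$ continuous.

The vector of link, two-star and triangle counts is sufficient and takes at most $n^8$ values. With probability at least $1-1/n$, its observed value has probability at least $n^{-9}$ under $\vartheta_0$. Every likelihood ratio against $\vartheta_0$ is then at most $n^9$. Thus, uniformly on $\mathcal N$,
$$n\ell_n^{\mathcal S(\epsilon_n)}(\vartheta)\le n\ell_n(\vartheta_0)+\Lambda(\vartheta)+o_P(1).\tag{A.16}$$

For small fixed $t>0$, let $\vartheta_t\in\mathcal N$ multiply $(\beta_0,\gamma_0)$ by $1+t$ and adjust $\alpha$ to preserve $p_n$. This multiplies $R$ by $1+t$. By (A.9) and (A.10),
$$n\ell_n(\vartheta_t)-n\ell_n(\vartheta_0)=\frac1n\big(tR(g-\mu)-\log\mathbb E_{\pi_n}e^{tR}\big)\ge-Ct^2-o_P(1).$$
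Along this path, the limiting derivative of $\Lambda$ at $t=0$ is
$$\frac{\theta^2}{2(1-\theta)}-\int_0^1\frac{\theta^2x^2}{2(1-\theta x)}\,dx+\frac83\gamma_0^2v^3>0 .$$
So for some fixed $t$ and $c>0$, we have $n\ell_n^{\mathcal S(\epsilon_n)}(\vartheta_t)\ge n\ell_n(\vartheta_0)+\Lambda(\vartheta_0)+c-o_P(1)$. By (A.16), with probability tending to one no maximizer lies in the neighborhood $\{\Lambda<\Lambda(\vartheta_0)+c/2\}$. ∎

### A.8. Proof of Lemma 2.1

Both decompositions are standard. For the first, root a tree decomposition whose bags have at most $2\epsilon^2n^2$ links. While more than $\epsilon n^2$ links remain, take a lowest bag whose subtree contains more than $\epsilon n^2$ remaining links. Add this bag to $S$ and discard the links of its subtree. There are at most $1/(2\epsilon)$ rounds, so $|S|\le\epsilon n^2$. The components left after removing $S$ from the graph have at most $\epsilon n^2$ links, and they are independent given $g_S$.

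For circuits we use the decomposition found in Martens and Medabalimi (2014). Consider a circuit with $s$ nodes on $k>\epsilon n^2$ links. Descend from the root, branching at sums and following the child with more links at products, with ties broken in a fixed way. Stop at the first node $u$ with at most $2k/3$ links. It has more than $k/3$ links.

Grouping the descents by $u$ writes the output as $\sum_uf_uf_u'$. Here $f_u$ is the function at $u$, and $f_u'$ depends on the other links. Both have circuits with at most $s$ nodes. For $f'_u$, keep the descents to $u$ together with their side factors, and delete $u$.

Repeat this until every factor has at most $\epsilon n^2$ links. All final factors have more than $\epsilon n^2/3$ links, so each term arises from at most $3/(2\epsilon)$ splits. There are at most $s^{3/(2\epsilon)}\le e^{\epsilon n}$ terms, and each nonzero term is proportional to an $\epsilon$-separable distribution. ∎

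### A.9. Proof of Lemma 2.2

In case 1, the Hessian of $Q_n$ has norm at most $2\max(|\beta|,|\beta+4\gamma|)<4$ on the cube. In case 2 it is at most $(2|\beta|/n)\,\mathrm{Id}$, because $U_2(x)\ge-|x|^2/n$. Since $H''\le-4$, the function $F$ is uniformly strongly concave in both cases.

For constant payoffs let
$$\phi_n(y)=(2\alpha+\beta/n)y+\frac{n-2}n\Big(\beta y^2+\frac43\gamma y^3\Big)+H(y).$$
Then $F(y\mathbf 1)=\binom n2\phi_n(y)$, and $\phi_n-\phi=O(1/n)$ in $C^2$. In case 3, the arithmetic-geometric mean inequality gives $F(y)\le\sum_e\phi_n(y_e)$. The hypothesis on $\phi$ gives $\phi_n(y)\le\phi_n(p_n)-\lambda(y-p_n)^2$ on $[0,1]$, where $p_n$ maximizes $\phi_n$. Summing over links proves Assumption 2.1.

In a regular homogeneous model, $\mu$ is unique and hence invariant under relabeling the nodes. So $\mu\equiv p_n$, and $\phi_n(y)\le\phi_n(p_n)-\lambda(y-p_n)^2$. Every maximizer $p$ of $\phi$ then satisfies $\lambda(p-p_n)^2=O(1/n)$, which gives uniqueness and the rate. In the limit, $\phi(y)\le\phi(p)-\lambda(y-p)^2$. Therefore $\phi''(p)=(2\theta-1)/v<0$. ∎
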